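# Identifying Latent Factors from the Cusp of Sparse Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Measured transitions of objects in natural video are sharply peaked. A prior with this property is known to identify the latent factors when its exact form is given. We show that the singularity at the peak suffices. Our model has an unknown cusp, fixed in shape and sharper than any Gaussian, which sits at an unknown function of the past. The transition density may be multiplied by an arbitrary smooth positive function of past and present, and the factors may be dependent. For noiseless, injective observations, we prove that the encoder of every smooth exact fit of minimal dimension is affine in the true factors, on any connected set of states that the dynamics can predict. If the kinks of the cusp determine a set of axes, the latent space may be an unknown Lie group, which is then identified up to local isomorphism. For generalized Laplace transitions with shapes in $(0,2]$, fitted within that family, the factors are recovered up to permutation, scaling and shift exactly when every shape is below 2. If the distortion depends only on the current frame and the cusp is piecewise smooth, the maps need only be continuous.

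## 1 Introduction

A video is produced by a few changing quantities, such as the position, size and orientation of an object. Independent frames do not determine these quantities when the generator is nonlinear (Hyvärinen and Pajunen, 1999). Klindt et al. (2021) asked whether the statistics of natural transitions do. They fitted generalized Laplace laws to the transitions of object masks and found shapes between 0.44 and 0.69, far below the Gaussian value of 2. They then proved identifiability for a random walk with a Gaussian start and independent steps of known shape and rate.

As they point out, their data violate this model. The factors are dependent, the transition law is unknown, and orientation is periodic. Their datasets also involve selection: videos favor centered objects, and a pair is discarded when the object leaves the frame. What the measurements support is the sharp peak. This raises the question of whether the peak identifies the factors when the rest of the transition law is left free.

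We prove that it does. Our contributions, all for noiseless and injective observations, are the following.

1. We allow an unknown cusp, unknown drift, unknown selection and an arbitrary smooth interaction between past and present. Smooth exact fits of minimal dimension still recover Euclidean factors up to an affine map, on any connected set of reachable states (Theorem 1).
2. When the cusp has axes, the same theorem identifies an unknown latent Lie group up to local isomorphism. No actions or labels are needed.
3. Within the generalized Laplace family, shape 2 is the exact threshold (Corollary 1). Non-Gaussianity cannot replace sparsity (Proposition 1).
4. Without the interaction term, and for piecewise smooth cusps, continuous encoders and predictors suffice (Theorem 2).

## 2 Related Work – Temporal Identifiability and Singular Densities

One line of work in nonlinear ICA uses independent or conditionally independent sources together with variability conditions (Hyvärinen and Morioka, 2017; Yao et al., 2022). Khemakhem et al. (2020) allow a dependent base measure, modulated by an exponential family. We assume no independence.

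A second line fixes the transition law. Zimmermann et al. (2021) and Matthes et al. (2023) prove isometry theorems for contrastive learning, in the spirit of Klindt et al. (2021). The result of Matthes et al. is the closest to ours. It allows an unknown weight on the current state, but the distance in the transition density must be known and either norm-based or separable, and there is no drift. Affine identifiability with nonlinear drift is known for Gaussian noise (González Laiz et al., 2025; Tolle et al., 2026). Klindt et al. (2026) treat stationary Gaussian latents, and Wang et al. (2026) use two diffusion regimes. To our knowledge, no earlier theorem gives affine identifiability when an unknown transition density may be multiplied by an arbitrary smooth function of both frames.

Singularities have been used for identification from independent samples. Barin-Pacela et al. (2024) recover quantized factors from density discontinuities. Manring and Huang (2026) contrast kinks with analytic generators, for independent sources with a known law. Their assumptions exclude generalized Laplace shapes below 1. We also use the principle that smooth terms cannot cancel a kink. In our setting the kink moves with the past, so it probes every reachable state and analyticity is unnecessary.

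Sparse codes for Lie group transformations go back to Culpepper and Olshausen (2009), and Higgins et al. (2018) define disentanglement through groups. Kivioja and Le Donne (2017) prove that isometries of metric Lie groups are analytic, and affine in the connected nilpotent case. Our problem is related, but it is local, involves two unknown maps, and supplies no exactly invariant distance.

## 3 Theory

### 3.1 Generative Model

Throughout, smooth means $C^\infty$. States lie in an open subset $\Omega$ of a connected Lie group $G$ with dimension $d\ge1$ and identity $e$. The basic case is $G=\mathbb R^d$, where $z^{-1}y$ means $y-z$. Tori describe angles, and $SE(3)$ describes rigid poses. Frames are $x=g(y)$, with $g$ measurable and injective.

A context $c$ collects past frames and any other observed inputs, and ranges over a manifold. Given $c$, the state has the following density with respect to left Haar measure:

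$$
p(y\mid c)\ \propto\ b(y)\,\exp\!\big(-\psi(m(c)^{-1}y)+r(c,y)\big),\qquad y\in\Omega. \tag{1}
$$

Here $m(c)\in G$ is the *drift*, $b>0$ is a measurable *selection* weight, and $r$ is a smooth *interaction*. The *energy* $\psi$ is continuous with $\psi(e)=0$. All of these are unknown, as are $G$ and $\Omega$.

**Definition.** The energy is *sparse* if, in a chart centered at $e$,

$$
\psi(u)/|u|^2\to\infty\quad\text{as }u\to e.
$$

Its *singular set* $\Sigma$ is the complement of the largest open set on which it is smooth. It *has axes* if the tangent cone of $\Sigma$ at $e$ is a finite union of hyperplanes whose intersection is $\{0\}$.

The energy $\sum_i\lambda_i|u_i|^{\alpha_i}$, with $\lambda_i>0$ and $0<\alpha_i<2$, is sparse and has axes. So is the dependent mixture $-\log\mathbb E\exp(-\sum_i\lambda_i|u_i|^{\alpha_i})$, for any joint law of the rates with compact support in $(0,\infty)^d$. The round cusp $|u|^\alpha$ with $0<\alpha<2$ is sparse, but has no axes when $d\ge2$.

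A state is *reachable* if $m$ has a smooth right inverse $\sigma$ near it. We call $\sigma$ a *section*. Every state is reachable for a random walk, $m=y_{t-1}$, and for motion with momentum, $m=y_{t-1}y_{t-2}^{-1}y_{t-1}$.

The learner chooses a connected Lie group $\tilde G$ of dimension $\tilde d$, an encoder $f$ and a predictor $n$ with values in $\tilde G$, a continuous energy $\tilde\psi$, and an interaction $\tilde r$. It models the frame given $c$ by a density proportional to

$$
\exp\!\big(-\tilde\psi(n(c)^{-1}f(x))+\tilde r(c,x)\big)
$$

with respect to a base measure that does not depend on $c$. This includes every generative model of the form (1), with $f$ the inverse of its generator. We do not require $f$ to be injective or $\tilde\psi$ to be sparse.

Put $h=f\circ g$ and $\rho(c,y)=r(c,y)-\tilde r(c,g(y))$. We always take $h,m,n,\rho$ to be continuous. The fit is *exact* if the two conditional laws agree for every $c$. Comparing density ratios between two contexts shows that an exact fit satisfies

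$$
\psi(m(c)^{-1}y)=\tilde\psi(n(c)^{-1}h(y))+\rho(c,y)+A(c)+B(y) \tag{2}
$$

for continuous functions $A,B$. Conversely, (2) gives an exact fit for a suitable base measure.

### 3.2 Identifiability Proof

**Theorem 1.** *Let $\psi$ be sparse, and consider an exact fit with $h,m,n,\rho$ smooth. Let $U\subseteq\Omega$ be a nonempty connected open set of reachable states.*

*(a) We have $\tilde d\ge d$.*

*Suppose further that $\tilde d=d$, and that either both groups are abelian or $\psi$ has axes.*

*(b) There is a single local isomorphism $\varphi$ from $G$ to $\tilde G$ such that*

$$
h(zu)=h(z)\,\varphi(u)\qquad\text{for every }z\in U\text{ and all }u\text{ near }e.
$$

*If $G=\tilde G=\mathbb R^d$, then $h$ is an invertible affine map on $U$. If $U=G$, then $h(e)^{-1}h$ is a covering homomorphism, hence an isomorphism when $h$ is injective.*

*(c) For every section $\sigma$ over a connected open subset of $U$, there is $w\in\tilde G$ such that $n(\sigma(z))=h(z)w^{-1}$ and $\tilde\psi(w\varphi(u))-\psi(u)$ is smooth near $e$.*

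Part (c) says that the learner also recovers the drift and the singularity. The singularity can then fix the remaining linear ambiguity.

**Corollary 1.** *Let $G=\tilde G=\mathbb R^d$, and let $U$ be as above. Consider the exact fits with $h,m,n,\rho$ smooth and $\tilde\psi$ smooth off the coordinate hyperplanes.*

*(a) If $\psi$ is sparse and singular on all coordinate hyperplanes near $0$, every such fit recovers the factors on $U$ up to permutation, scaling and shift.*

*(b) For $\psi=\sum_i\lambda_i|u_i|^{\alpha_i}$ with $\lambda_i>0$ and $0<\alpha_i\le2$, this conclusion holds if and only if every $\alpha_i<2$.*

The proofs are in Appendix A. We first show that the true and learned cusps must move together. Comparing the cusp at neighboring states then gives vector fields whose flows change $\psi$ only by smooth functions. Such a flow cannot move the tip of the cusp or contract toward it. If $\psi$ has axes, the flow cannot rotate or shear to first order either, and this completes the argument.

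A general cusp is harder, because it need not have a leading term of the same order in all directions. For example, $(u_1^2+u_2^4)^{1/4}$ is preserved by a flow whose linear part is a shear. In the abelian case we exclude such flows by using the relations between the vector fields obtained at different states.

**Intuition.** Take $\psi(u)=|u|^\alpha$ on the line. Near a state $z$, an encoder multiplies this cusp by $|h'(z)|^\alpha$. For $\alpha<2$, two cusps of different strengths never differ by a smooth function, so $|h'|$ must be constant. For $\alpha=2$ the difference is a parabola, and the interaction absorbs it.

One might suspect that the result depends on forbidding kinks in the encoder. When there is no interaction term, the data force the encoder to be smooth.

**Theorem 2.** *Let $r=\tilde r=0$. Let $\psi$ be sparse and piecewise smooth, meaning that $\Sigma$ has measure zero and $\psi\in W^{1,1}_{\rm loc}$. Then Theorem 1 and Corollary 1(a) hold with $h,m,n$ and the sections only assumed continuous.*

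This covers ReLU encoders and predictors. For $\tilde\psi=\psi=\lambda\sum_i|u_i|^\alpha$, part (c) forces the scalings in Corollary 1 to be $\pm1$. The theorem of Klindt et al. (2021), for continuous $h$, is therefore the special case with a known energy, a random walk and no selection.

### 3.3 A Contrastive Estimator

Exact fits can be estimated without a decoder. As in Hyvärinen and Morioka (2017), train a logistic classifier to separate true pairs $(c,x)$ from equally many pairs drawn from the product of their marginals. Use the score

$$
s_\theta(c,x)=-\tilde\psi(n(c)^{-1}f(x))+\tilde r(c,x)+\beta(x)+\gamma(c).
$$

**Corollary 2.** *Suppose that the samples are independent and the context law has full support. Let $\theta$ range over a compact metric space. Let $s_\theta$ be continuous in $\theta$, with an envelope integrable under both sampling laws. If some $s_\theta$ equals the log density ratio, then almost surely every accumulation point of the empirical minimizers satisfies (2).*

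Theorems 1 and 2 apply to these accumulation points whenever the data and the model class meet their hypotheses.

### 3.4 Limits of the Theory

**Proposition 1.**

*(a) Let $G=\mathbb R^d$, and suppose that $\partial_v\psi$ is smooth for some $v\ne0$. Then $h(y)=y+\kappa(y)v$ belongs to an exact fit with $\tilde\psi=\psi$, for every smooth function $\kappa$.*

*(b) Let $G=\mathbb R^d$ with $d\ge2$, let $r=\tilde r=0$, and let $\Omega$ and the range of $m$ be bounded. The Gaussian energy $|u|^2/2$ and the log-gamma energy $\sum_i(e^{u_i}-u_i-1)$ both admit smooth, non-affine, entangled exact fits in dimension $d$.*

*(c) A round cusp on $\mathbb R^3$ admits an exact fit on a non-abelian group of dimension 3.*

*(d) Let $G=\mathbb R^d$. For every diffeomorphism $h_0$ of $\mathbb R^d$, the encoding $h=(h_0,0)$ belongs to an exact fit in dimension $2d$.*

By (a), heavy tails alone do not help, since a Student energy is smooth. By (b), independent non-Gaussian noise can fail once drift and selection are both unknown. The log-gamma example is quasi-Gaussian in the sense of Hyvärinen and Morioka (2017). Parts (c) and (d) show that the hypotheses on the group and the dimension cannot simply be dropped.

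Several restrictions remain. We do not treat occlusion or observation noise. The singular part of the energy may depend on the past only through its location in the group. Sparse marginal histograms suggest a sparse joint energy, but do not prove it. Finally, we give no convergence rate. Smooth functions can approximate a cusp, so a stable version of Theorem 1 would have to bound the derivatives of the interaction. Buchholz and Schölkopf (2024) discuss this kind of obstacle.

## 4 Conclusion

Klindt et al. (2021) proposed that sparse transitions supply enough structure for disentanglement. For injective observations and exact fits of minimal dimension, we have shown that the structure needed lies in the singularity of the transition density. Drift, selection and all smooth dependence between frames can be left unknown. This suggests models that learn a cusp and leave the remainder to a flexible smooth network. Whether real videos resolve the cusp well enough is an empirical question that we have not tested.

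# Appendix

## A Formal Methods

### A.1 Symmetries of a Cusp

In this subsection $\psi$ is a sparse function near $0\in\mathbb R^d$. We repeatedly use the following fact.

**(★)** The function $\psi$ is not $C^2$ along any smooth curve that passes through $0$ with nonzero velocity.

Indeed, a nonnegative $C^2$ function that vanishes at $t=0$ is $O(t^2)$, which contradicts sparsity.

Let $\mathcal M(\psi)$ be the space of germs at $0$ of smooth vector fields $Z$ whose distributional derivative $Z\psi$ is a smooth function. It is closed under Lie brackets. If $\Phi_t$ is the flow of $Z$, then $Z\psi=s$ is equivalent to

$$
\psi(\Phi_tu)-\psi(u)=\int_0^t s(\Phi_\tau u)\,d\tau \tag{3}
$$

along orbit segments in the domain. The identity holds first for distributions, and then everywhere by continuity. In particular, if $Z\in\mathcal M(\psi)$ is tangent to a subspace $W$, then $Z|_W\in\mathcal M(\psi|_W)$. The restriction $\psi|_W$ is again sparse.

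**Lemma 1.**

*(i) Every $Z\in\mathcal M(\psi)$ vanishes at $0$.*

*(ii) The germs of diffeomorphisms $\Phi$ that fix $0$ and make $\psi\circ\Phi-\psi$ smooth form a group. For each of them, all eigenvalues of $D\Phi(0)$ have modulus 1.*

*(iii) If $Z(p,q)=(\eta(q),0)$ lies in $\mathcal M(\psi)$, for some linear splitting $u=(p,q)$, then $D\eta(0)=0$.*

*(iv) If $Z(u)=Mu$ lies in $\mathcal M(\psi)$, then $M$ is diagonalizable over $\mathbb C$ with imaginary eigenvalues.*

*Proof.* (i) Otherwise (3) along the orbit of $0$ contradicts (★).

(ii) The group property is immediate. Suppose that an eigenvalue has modulus different from 1. Passing to $\Phi^{-1}$ if necessary, assume that the modulus is below 1. The strong stable manifold theorem (Hirsch et al., 1977) gives a smooth disc through $0$ that $\Phi$ maps into itself, tangent to the sum of the generalized eigenspaces with eigenvalues of modulus below 1.

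Shrink the disc and choose a norm so that $\|D\Phi\|\le\theta<1$ on it. There $\|D\Phi^j\|\le\theta^j$, and the chain rule gives

$$
\|D^2\Phi^{j+1}\|\le C\theta^{2j}+\theta\|D^2\Phi^j\|.
$$

Hence $\|D^2\Phi^j\|=O(\theta^j)$. Put $s=\psi\circ\Phi-\psi$, so that $s(0)=0$. Telescoping gives $\psi=-\sum_{j\ge0}s\circ\Phi^j$ on the disc. This series converges in $C^2$, contradicting (★).

(iii) By (i), $\eta(0)=0$. Suppose that $p_0=D\eta(0)q_0\ne0$. Then $p_\varepsilon=\eta(\varepsilon q_0)/\varepsilon$ extends smoothly to $\varepsilon=0$ with value $p_0$. The orbit through $(0,\varepsilon q_0)$ is a straight line. Following it for time $t/\varepsilon$, with $t$ small, (3) gives

$$
\psi(tp_\varepsilon,\varepsilon q_0)-\psi(0,\varepsilon q_0)=\frac{F(t,\varepsilon)}{\varepsilon},
\qquad
F(t,\varepsilon)=\int_0^t s(\tau p_\varepsilon,\varepsilon q_0)\,d\tau .
$$

The function $F$ is smooth, and the left side tends to $\psi(tp_0,0)$ as $\varepsilon\to0$. Therefore $F(t,0)=0$ and $\psi(tp_0,0)=\partial_\varepsilon F(t,0)$. This is smooth in $t$, contradicting (★).

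(iv) Applying (ii) to $e^M$ shows that the eigenvalues are imaginary. Write $M=M_s+M_n$, with commuting semisimple and nilpotent parts. The closure of $\{e^{tM_s}\}$ is a compact group that commutes with $M$. Average $\psi$ over this group, on an invariant ball, to obtain a sparse function $\bar\psi$.

Then $(Mu)\cdot\nabla\bar\psi$ is smooth and $(M_su)\cdot\nabla\bar\psi=0$. So the field $M_nu$ lies in $\mathcal M(\bar\psi)$. If $M_n\ne0$, choose $q$ with $M_nq\ne0$ and $M_n^2q=0$. The restriction of this field to the plane spanned by $M_nq$ and $q$ contradicts (iii). ∎

**Lemma 2.** *Let $\Xi$ be a family of smooth vector fields on an open set $V\subseteq\mathbb R^d$. Suppose that, for each $\xi\in\Xi$,*

$$
\big(\xi(z+u)-\xi(z)\big)\cdot\nabla\psi(u) \tag{4}
$$

*is a smooth function of $(z,u)$ near $V\times\{0\}$. Then all the matrices $D\xi(z)$, for $\xi\in\Xi$ and $z\in V$, are skew with respect to a single inner product.*

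*Proof.* Let $\mathfrak l$ be the Lie algebra generated by these matrices, and let $\Gamma$ be the group generated by $\exp\mathfrak l$. A bounded matrix group preserves an inner product, so it suffices to show that $\Gamma$ is bounded.

By (4) and closure under brackets, each element of $\mathfrak l$ is the linear part of a field in $\mathcal M(\psi)$. Composing flows and using Lemma 1(ii), every element of $\Gamma$ has all its eigenvalues on the unit circle.

*Irreducible actions are bounded.* This step is classical (see Conze and Guivarc'h, 1974). Suppose that $\Gamma$ acts irreducibly on a subquotient of $\mathbb R^d$. Its linear span there is a simple algebra. The radical of the trace form is an ideal that does not contain the identity, so the form is nondegenerate. Choose a basis $\gamma_j$ of the algebra from $\Gamma$. The linear coordinates $\operatorname{tr}(\gamma\gamma_j)$ of any $\gamma\in\Gamma$ have modulus at most $d$. So the action is bounded.

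*Reduction to two blocks.* Suppose that $\Gamma$ is unbounded. Choose an invariant subspace $W$ of least dimension on which it is unbounded, and a maximal proper invariant subspace $W'\subset W$. The action on $W'$ is bounded by minimality. The action on $W/W'$ is bounded because it is irreducible. Write points of $W$ as $(p,q)$, with $p\in W'$ and $q$ in a complement. For suitable inner products, $\mathfrak l|_W$ is block upper triangular with skew diagonal blocks.

Fix $\xi$ and $z$. For small $u\in W$, the field $\zeta(u)=\xi(z+u)-\xi(z)$ takes values in $W$, and its derivative lies in $\mathfrak l|_W$. A vector field with everywhere skew derivative is affine. Applying this to each diagonal block gives

$$
\zeta(p,q)=\big(R(q)p+\eta(q),\ Qq\big),
$$

with $R$ and $\eta$ smooth and $Q$ constant.

*The field $\zeta$ is linear.* Differentiate (4) with respect to $z$ in a direction $v\in W$, and restrict to $W$. This shows that

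$$
\partial_v\zeta(\cdot)-\partial_v\zeta(0)\in\mathcal M(\psi|_W).
$$

For $v=(p_0,0)$, this field is $((R(q)-R(0))p_0,\,0)$. Lemma 1(iii) gives $DR(0)=0$. Since $z$ was arbitrary, the mixed derivatives $\partial_p\partial_q\xi$ vanish throughout $V$, and $R$ is constant.

For $v=(0,q_0)$, the field is now $((D\eta(q)-D\eta(0))q_0,\,0)$. Lemma 1(iii) gives $D^2\eta(0)=0$, again for every $z$. Hence $\zeta(u)=D\xi(z)u$ on $W$.

*Conclusion.* The generators of $\mathfrak l|_W$, viewed as linear fields, thus lie in $\mathcal M(\psi|_W)$. Therefore all of $\mathfrak l|_W$ does. By Lemma 1(iv), each of its elements is diagonalizable with imaginary eigenvalues. So $-\operatorname{tr}(MM')$ is an invariant inner product on $\mathfrak l|_W$.

A Lie algebra with an invariant inner product is the sum of its center and a semisimple ideal of compact type. By Weyl's theorem, that ideal generates a compact group (Knapp, 2002, Chapter IV). The center is spanned by finitely many commuting matrices, each of which generates a bounded one-parameter group. Hence $\Gamma|_W$ is bounded, a contradiction. ∎

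### A.2 Proof of Theorem 1

Fix a point of $U$, a section $\sigma$ on a connected open neighborhood $V\subseteq U$, and put $k=n\circ\sigma$. Writing $A(z)$ and $\rho(z,y)$ for the compositions with $\sigma$, Eq. (2) becomes

$$
\psi(z^{-1}y)=\tilde\psi(k(z)^{-1}h(y))+\rho(z,y)+A(z)+B(y),\qquad z,y\in V. \tag{5}
$$

We use only (5) and the smoothness of $h$, $k$ and $\rho$.

**Step 1: $h$ and $k$ are locally injective.** Apply the operation

$$
F\mapsto F(z,y)+F(y,z)-F(z,z)-F(y,y)
$$

to (5). It removes $A$ and $B$, and turns $\rho$ into a term of order $|z^{-1}y|^2$, locally uniformly. It also removes the $\tilde\psi$ term whenever $h(z)=h(y)$ or $k(z)=k(y)$. In either case,

$$
\psi(z^{-1}y)+\psi(y^{-1}z)=O(|z^{-1}y|^2).
$$

By sparsity this forces $z=y$, once $V$ is small enough. Invariance of domain gives $\tilde d\ge d$, which is (a).

Assume from now on that $\tilde d=d$. By the constant rank theorem, an injective smooth map has full rank on a dense open set. Let $O\subseteq V$ be the dense open set where both $h$ and $k$ have full rank. Steps 2 to 4 take place in a small neighborhood of a point of $O$, on which both maps are diffeomorphisms.

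**Step 2: $A$ and $B$ are smooth.** Integrate (5) in $z$ against a smooth, compactly supported probability density. The left side becomes the convolution of a continuous function with a smooth one, so it is smooth in $y$. After the change of variables $z\mapsto k(z)$, the $\tilde\psi$ term is such a convolution on $\tilde G$, evaluated at $h(y)$. Hence $B$ is smooth. Integrating in $y$ instead shows that $A$ is smooth.

**Step 3: the two cusps move together.** Define the local diffeomorphisms $J_z(u)=k(z)^{-1}h(zu)$ for $u$ near $e$. By Step 2,

$$
\tilde\psi(J_z(u))=\psi(u)+s(z,u) \tag{6}
$$

with $s$ smooth. For $z'$ near $z$, the map $\Phi=J_z^{-1}\circ J_{z'}$ therefore satisfies

$$
\psi(\Phi u)-\psi(u)=s(z',u)-s(z,\Phi u).
$$

Differentiate at $z'=z$ in any direction $\dot z$, in the sense of distributions in $u$. We obtain

$$
Z=(DJ_z)^{-1}\partial_{\dot z}J_z\in\mathcal M(\psi),\qquad Z\psi=\partial_{\dot z}s-Zs. \tag{7}
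$$

Lemma 1(i) gives $Z(e)=0$. Thus $w=J_z(e)=k(z)^{-1}h(z)$ is locally constant, and

$$
J_z(u)=w\,h(z)^{-1}h(zu).
$$

Let $L(z)$ be the derivative at $e$ of $u\mapsto h(z)^{-1}h(zu)$. Then $DZ(e)=L(z)^{-1}\partial_{\dot z}L(z)$.

**Step 4: $L$ is locally constant.** Suppose first that $\psi$ has axes. By (3), the flow of $Z$ preserves the germ of $\Sigma$ at $e$. So $e^{tDZ(e)}$ preserves the tangent cone and, by continuity in $t$, each of its finitely many hyperplanes. Each normal covector is then an eigenvector of $DZ(e)^{\top}$ with a real eigenvalue. That eigenvalue is zero by Lemma 1(ii). The normals span the dual space, so $DZ(e)=0$ and $\partial_{\dot z}L=0$.

Suppose instead that both groups are abelian, and use local additive coordinates. For $v\in\mathbb R^d$ put $\xi_v(z)=Dh(z)^{-1}v$. Taking $\dot z=\xi_v(z)$ in (7) gives

$$
Z(u)=Dh(z+u)^{-1}\big(Dh(z+u)-Dh(z)\big)\xi_v(z)=\xi_v(z)-\xi_v(z+u).
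$$

By (7), $Z\psi$ is jointly smooth in $(z,u)$. Lemma 2 provides one Euclidean metric that the flows of all the $\xi_v$ preserve. The map $h$ turns these flows into translations, so it carries this metric to a metric with constant coefficients. Thus $h$ is a smooth isometry between Euclidean domains. It is therefore affine, and $L$ is locally constant.

**Step 5: from local to global.** On a component $O'$ of $O$, the map $L$ is constant and invertible, and $k=hw^{-1}$ with $w$ constant. By continuity of their derivatives, $h$ and $k$ have full rank at every limit point of $O'$ in $V$. So $O'$ is open and closed in $V$, and $O'=V$. Since $U$ is connected, $L$ is constant on $U$.

The map $L$ is the left logarithmic derivative of $h$. Two smooth maps from a connected manifold into a Lie group with the same left logarithmic derivative differ by a left translation. The maps $u\mapsto h(z)^{-1}h(zu)$ all have left logarithmic derivative $L$ and send $e$ to the identity. Hence they define a single germ $\varphi$. Evaluating $h(zuu')$ in two ways gives $\varphi(uu')=\varphi(u)\varphi(u')$.

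If $U=G$, this argument applies to all $u,u'\in G$. A homomorphism of connected Lie groups with invertible derivative is a covering. This proves (b). Part (c) follows from Step 3 and (6). ∎

### A.3 Proof of Theorem 2

Equation (5) holds with $\rho=0$, and Step 1 above proves local injectivity and (a) without smoothness. Let $\tilde d=d$, so that $h$ and $k$ are local homeomorphisms. It suffices to show that they are smooth near an arbitrary $y_0\in V$.

For $v$ near the identity of $\tilde G$, define on a fixed small neighborhood $V'$ of $y_0$ the maps

$$
T_v(y)=h^{-1}(v\,h(y)),\qquad S_v(z)=k^{-1}(v\,k(z)).
$$

They are jointly continuous, and together they leave $k(z)^{-1}h(y)$ unchanged. By (5), they preserve every cross-difference

$$
\psi(z^{-1}y)-\psi(z'^{-1}y)-\psi(z^{-1}y')+\psi(z'^{-1}y'). \tag{8}
$$

**Step 1: the energy supplies a chart.** For $z\in V'$ with $z^{-1}y_0\notin\Sigma$, let $\ell(z)$ be the differential of $y\mapsto\psi(z^{-1}y)$ at $y_0$. The differences $\ell(z)-\ell(z')$ span the cotangent space. Otherwise some nonzero left-invariant field $X$ would make $X\psi$ constant almost everywhere near $e$. Since $\psi\in W^{1,1}_{\rm loc}$, this would put $X$ in $\mathcal M(\psi)$, contradicting Lemma 1(i).

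We can therefore choose $\mathbf z=(z_0,\dots,z_d)$ such that

$$
F(y;\mathbf z)=\big(\psi(z_j^{-1}y)-\psi(z_0^{-1}y)\big)_{j=1}^d
$$

is jointly smooth near $(y_0;\mathbf z)$ and has an invertible derivative in $y$.

**Step 2: each $T_v$ is smooth.** Invariance of (8) gives

$$
F(T_vy;S_v\mathbf z)=F(y;\mathbf z)-F(y_0;\mathbf z)+F(T_vy_0;S_v\mathbf z).
$$

By continuity, $(T_vy;S_v\mathbf z)$ stays near $(y_0;\mathbf z)$ for $y$ near $y_0$ and $v$ near the identity. The inverse function theorem with parameters shows that $T_vy$ is smooth in $y$, with all its $y$-derivatives jointly continuous in $(v,y)$.

**Step 3: averaging.** We adapt the averaging idea of Bochner (1945). In a chart at $y_0$, put

$$
H(y)=\int\chi(v)\,T_vy\,dv,
$$

where $dv$ is right Haar measure and $\chi$ is a smooth probability density supported near the identity. If the support is small, $DH(y_0)$ is close to the identity matrix. So $H$ is a smooth local diffeomorphism. Moreover,

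$$
H(h^{-1}(a))=\int\chi(v)\,h^{-1}(va)\,dv=\int\chi(va^{-1})\,h^{-1}(v)\,dv
$$

is smooth in $a$. Hence $h^{-1}$ is smooth near $h(y_0)$.

The identity $h^{-1}(va)=T_v(h^{-1}(a))$ shows that $h^{-1}$ has constant rank there. Being injective, it has full rank, so $h$ is smooth. To treat $k$, exchange the two arguments and replace $\psi(u)$ by $\psi(u^{-1})$, which satisfies the same hypotheses.

Appendix A.2 now applies. Corollary 1(a) follows as well, since its proof uses only the conclusions of Theorem 1. ∎

### A.4 Remaining Proofs

**Corollary 1.** (a) By Theorem 1, $h$ is affine with invertible linear part $L$, and $\tilde\psi(w+Lu)-\psi(u)$ is smooth near $0$. So $u\mapsto w+Lu$ maps an open piece of each coordinate hyperplane into the union of the coordinate hyperplanes, and hence into one of them. Distinct hyperplanes have distinct images. Therefore $w=0$ and $L$ is a scaled permutation matrix.

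(b) If every $\alpha_i<2$, apply (a). If some $\alpha_i=2$, then $\partial_i\psi$ is smooth, and Proposition 1(a) supplies non-affine fits. ∎

**Corollary 2.** The logistic loss is Lipschitz in the score, so the uniform law of large numbers applies. Almost surely, every accumulation point then minimizes the population loss. By strict convexity of the loss, its score equals the log density ratio almost everywhere. Thus

$$
\psi(m(c)^{-1}y)-\tilde\psi(n(c)^{-1}h(y))-\rho(c,y)
$$

is almost everywhere the sum of a function of $c$ and a function of $y$. Its cross-differences vanish almost everywhere, and then everywhere by continuity and full support. This is (2). ∎

**Proposition 1.** In each case it suffices to verify (2).

(a) Take $n=m$. The two energy terms differ by

$$
\kappa(y)\int_0^1\partial_v\psi\big(y-m(c)+t\kappa(y)v\big)\,dt.
$$

This is smooth, so it can be absorbed into $\tilde r$.

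(b) Write $z=m(c)$. Up to functions of $y$ alone and of $z$ alone, both energies have the form $\psi(y-z)=\mu(y)\cdot\nu(z)$. For the log-gamma energy, take $\mu_i=e^{y_i}$ and $\nu_i=e^{-z_i}$. For the Gaussian, take $\mu_i=K+y_i$ and $\nu_i=K-z_i$ with $K$ large. All entries are positive and bounded away from $0$ and $\infty$.

For a non-diagonal matrix $P$ close to the identity, define

$$
h(y)=\log(P\mu(y)),\qquad n(c)=-\log(P^{-\top}\nu(z)),
$$

with entrywise logarithms. Then $\sum_ie^{h_i-n_i}=\mu\cdot\nu$. So (2) holds with $\rho=0$ and $\tilde\psi$ the log-gamma energy. The map $h$ is neither affine nor coordinatewise.

(c) We use a flat group of Milnor (1976). Give $\mathbb R^2\times\mathbb R$ the product $(a,t)(a',t')=(a+R_ta',\,t+t')$, where $R_t$ is rotation by the angle $t$. In this group, $z^{-1}y$ has the same Euclidean length as $y-z$. Take $h$ to be the identity, $n=m$ and $\tilde\psi=\psi$.

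(d) Take $n(c)=(0,-m(c))$ and $\tilde\psi(a,a')=\psi(h_0^{-1}(a)-a')$. ∎
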